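\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\Fc}{\mathcal F_c(\R^p)}
\newcommand{\Kc}{\mathcal K_c(\R^p)}
\newcommand{\X}{\mathcal X}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}

\title{On the limits of consistency of the Tukey median for fuzzy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
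A maximizer of the sample fuzzy Tukey depth is a natural median for a sample of fuzzy sets on $\R^p$. Its consistency has recently been stated for continuous fuzzy random variables with a unique deepest set. For every $p\ge2$ we construct such a variable for which no sequence of sample medians is consistent. All limit points have depth $1/(p+1)$, the least possible value, whereas the true median has depth $1/2$. A stronger continuity assumption restores consistency in the integral metrics. Even then, all sample medians can converge arbitrarily slowly, for distributions on which a grid approximation attains the rate $\sqrt{\log n/n}$. For $p\ge2$ and refining grids with $2^{m_n}+1$ levels and subexponentially many directions, we compute the worst limiting depth of a maximizer over continuous distributions with a given maximal depth. It is given by a relative entropy formula. In particular, all grid maximizers are consistent for all distributions with a unique deepest set if and only if $m_n=o(n)$.
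\end{abstract}

\section{Introduction}

A depth function ranks the elements of a space by their centrality with respect to a distribution, and its maximizers serve as medians. The leading example is the halfspace depth of Tukey \cite{Tukey}. In $\R^p$ its sample version is uniformly consistent for every distribution \cite{DG}. The sample median therefore converges whenever the population median is unique, and it does so at the rate $n^{-1/2}$ under regularity conditions \cite{Masse}.

Support functions carry this depth over to imprecise data. This was done for compact convex sets in \cite{CLM,GNTsets}, and for fuzzy sets by Gonz\'alez-de-la-Fuente, Nieto-Reyes and Ter\'an \cite{GNTfuzzy}. For fuzzy sets on the line, the deepest sets are obtained by taking univariate medians of the endpoints of each $\alpha$-level \cite{GNTmed}. Under integrability they are the $1$-medians of Sinova et al.\ \cite{Sinova}, who proved a consistency theorem in that setting. In higher dimensions the medians of the support function need not form a support function \cite[Example 3.3]{GNTmed}, so a deepest set is a compromise between directions.

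The asymptotic theory in arbitrary dimension was opened in \cite{GNT}. That paper proves that the fuzzy Tukey depth is upper semicontinuous. For continuous fuzzy random variables it states that the sample depth is uniformly consistent (Theorem 3.7). When the deepest set is unique, it also states that the sample medians converge to it in the supremum metric (Theorem 3.9) and in the integral metrics (Corollary 3.10). For computation it replaces $[0,1]$ by the dyadic grid of step $2^{-m}$, and it studies the resulting medians of triangular fuzzy numbers as $m,n\to\infty$, with no relation imposed between $m$ and $n$ (Theorem 5.5).

{\bf Motivation:} These results raise three questions. How much continuity does the median need? At what rate does it converge? Can the grid be refined freely for general fuzzy data?

Sample depth \emph{values} are known to misbehave in infinite dimensions. Kuelbs and Zinn \cite[Theorem 3]{KZ} showed that infinitely many independent coordinates can make the sample halfspace depth vanish at points of positive depth. Gijbels and Nagy \cite{GN} gave counterexamples to the consistency of non-integrated functional depths. Such examples do not answer the questions above, because a depth can be inconsistent while its maximizers converge. For fuzzy numbers this does happen (Remark \ref{rem:gap}). Work on the discretization of the multivariate depth \cite{BLO,CN,NDM} asks how many directions are enough. Here the difficulty is that a grid can be too fine.

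{\bf Contributions:} We prove three lower bounds, each in every dimension $p\ge2$. The examples are bounded, and their $\alpha$-levels are boxes.

Theorem \ref{thm:wrong} gives a continuous fuzzy random variable with a unique deepest set for which \emph{every} sequence of sample medians is inconsistent. Its first coordinate is an ordinary random interval with median $[-1,1]$. At all levels up to $1/2$, the sample medians estimate this interval by one that tends to $[-\frac{2p}{p+1},\frac{2p}{p+1}]$. Their limit points have depth $1/(p+1)$, and no distribution can produce a smaller value. Hence Theorems 3.7 and 3.9 and Corollary 3.10 of \cite{GNT} do not hold as stated. The first and the last become true when the right limits of the support function are also atomless. Convergence in the supremum metric can fail even then, already for triangular fuzzy numbers.

Theorem \ref{thm:slow} shows that the corrected statement admits no rate. For any $\eps_n\to0$, there is a distribution satisfying the corrected hypotheses for which all sample medians are eventually at distance at least $\eps_n$ from the true one. Its marginal distribution functions grow at least linearly around their medians. Under that condition the maximizers over a suitable grid of polynomial size have integrated error $O(\sqrt{\log n/n})$. So the approximate median can be arbitrarily better than the exact one.

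Theorem \ref{thm:grid} gives the exact cost of refining the grid, when the number of directions is subexponential. Let $\kappa=\limsup m_n/n$, and consider distributions with maximal depth $1/2$. For $\kappa\le1$, the smallest depth that a limit point of grid medians can have is
$$\max\Big\{\frac1{p+1},\,H^{-1}(1-\kappa)\Big\},$$
where $H:[0,1/2]\to[0,1]$ is the binary entropy. In this theorem the worst case is taken over the choice of maximizers as well as over the distribution.

We borrow from \cite{KZ} the use of infinitely many independent coordinates. The new ingredient is Lemma \ref{lem:force}. It uses subadditivity of support functions to turn an arbitrarily small fluctuation of the data into a displacement of fixed size of every deep set. The entropy threshold arises as in the Erd\H os--R\'enyi law of large numbers \cite{ER}. Restoring consistency by a slowly growing discretization is in the spirit of the method of sieves \cite{Grenander}.

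{\bf Organization of the paper.} Section \ref{sec:prel} fixes the notation. Section \ref{sec:main} states the results on the exact median, and Section \ref{sec:proofs} proves them. Section \ref{sec:grid} treats the grid median, with proofs in the Appendix. Section \ref{sec:conc} discusses the scope of the results.

\section{Preliminaries, on fuzzy sets and depth}\label{sec:prel}

Let $\Kc$ be the class of non-empty compact convex subsets of $\R^p$. The support function $s_K(u):=\max_{z\in K}\langle u,z\rangle$ is positively homogeneous and subadditive on $\R^p$. It is Lipschitz with constant $\|K\|:=\max_{z\in K}\|z\|$. The Hausdorff distance is $d_H(K,L)=\max_{u\in\Sp}|s_K(u)-s_L(u)|$. A set $U\subseteq\Sp$ is a $\delta$-net if every unit vector is within distance $\delta$ of $U$. If $U$ is a $1/2$-net and $\langle u,z\rangle\le R$ for all $u\in U$, then $\|z\|\le2R$. We write $e_1,\dots,e_p$ for the canonical basis and $\one$ for a vector of ones. Inequalities between vectors are coordinatewise.

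The levels of a function $A:\R^p\to[0,1]$ are $A_\alpha:=\{A\ge\alpha\}$ for $\alpha\in(0,1]$, and the closure $A_0$ of $\{A>0\}$. The class $\Fc$ consists of the functions whose levels all lie in $\Kc$. A uniformly bounded family $\{K_\alpha\}_{\alpha\in(0,1]}\subseteq\Kc$ with $K_\alpha=\bigcap_{\beta<\alpha}K_\beta$ is the family of positive levels of a unique element of $\Fc$ \cite{NR}. The function $s_A(u,\alpha):=s_{A_\alpha}(u)$ is non-increasing and left-continuous in $\alpha$, and right-continuous at $0$. Its right limits are denoted by $s_A(u,\alpha+)$. The triangular fuzzy number $T(a,b,c)$ has levels $[a+\alpha(b-a),c-\alpha(c-b)]$.

For $r\in[1,\infty)$, $d_r(A,B)$ is the $L^r[0,1]$ norm of $\alpha\mapsto d_H(A_\alpha,B_\alpha)$, and $d_\infty(A,B)$ is the supremum of this function. The metric $\rho_r(A,B)$ is the $L^r$ norm of $s_A-s_B$ for the uniform probability on $\Sp\times[0,1]$. Since $\rho_1\le\rho_r\le d_r\le d_\infty$, a lower bound for $\rho_1$ holds for all these metrics. A \emph{limit point} of a sequence in $\Fc$ is an element of $\Fc$ to which some subsequence converges in $d_r$ for all $r<\infty$. The sequence is \emph{precompact} if each of its subsequences has a limit point.

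A fuzzy random variable is a random element $\X$ of $\Fc$ whose levels are random compact sets. As in \cite{GNT}, $L^0[\Fc]$ is the class of all of them. The class $C^0[\Fc]$ of \emph{continuous} ones consists of those for which every $s_\X(u,\alpha)$ has an atomless law. We call $\X$ bounded if $\|\X_0\|$ is bounded by a constant. Throughout, $P$ is the law of $\X$, the variables $\X_1,\X_2,\dots$ are independent copies of $\X$, and $P_n$ is the empirical law of the first $n$.

For a law $Q$ on $\Fc$ and $G\subseteq\Sp\times[0,1]$, put
$$D^G(A;Q):=\inf_{(u,\alpha)\in G}\min\big\{Q(s(u,\alpha)\le s_A(u,\alpha)),\,Q(s(u,\alpha)\ge s_A(u,\alpha))\big\},$$
where $s$ is the support function of a fuzzy set drawn from $Q$. The \emph{fuzzy Tukey depth} $D_{FT}$ is the case $G=\Sp\times[0,1]$. The depth of $K\in\Kc$ with respect to a sample of convex sets is defined in the same way, without $\alpha$. If $D^G(A;Q)\ge\tau$ and $(u,\alpha)\in G$, then for every $t\in\R$
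\begin{equation}\label{eq:basic}
Q(s(u,\alpha)>t)<\tau\ \Rightarrow\ s_A(u,\alpha)\le t,\qquad
Q(s(u,\alpha)<t)<\tau\ \Rightarrow\ s_A(u,\alpha)\ge t.
\end{equation}
The same holds for positive multiples of $u$.

A \emph{sample median} is a maximizer of $D_{FT}(\cdot;P_n)$ over $\Fc$. One exists, because this function takes finitely many values. In our statements the exceptional null set does not depend on the choice of maximizers, so no measurable selection is needed.

For $x\in[0,\infty)^p$ let $B(x):=\prod_{l=1}^p[-x_l,x_l]$. Then $s_{B(x)}(u)=\langle|u|,x\rangle$, where $|u|:=(|u_1|,\dots,|u_p|)$. A \emph{spread} is a function $x:[0,1]\to[0,\infty)^p$ that is non-increasing, left-continuous, and right-continuous at $0$. It defines the fuzzy set $B[x]$ with levels $B(x(\alpha))$. A fuzzy random variable of the form $B[x]$, with $x$ a random spread, is called \emph{box-valued}.

\section{Main results}\label{sec:main}

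\subsection{Inconsistency of the fuzzy median}

We first record what is true for every distribution. It follows from the classical centerpoint theorem and compactness, and it sets the limit for any counterexample.

\begin{proposition}\label{prop:floor}
Let $\X\in L^0[\Fc]$. Almost surely, every sequence $\{M_n\}_n$ of sample medians is precompact, and each of its limit points $A$ satisfies $D_{FT}(A;P)\ge1/(p+1)$. If $p=1$ and $D_{FT}(\cdot;P)$ has a unique maximizer $M$, then moreover $d_r(M_n,M)\to0$ for all $r<\infty$.
\end{proposition}

On the line, then, the median needs no continuity. In every higher dimension, continuity does not improve the bound $1/(p+1)$.

\begin{theorem}\label{thm:wrong}
Let $p\ge2$. There is a bounded box-valued $\X\in C^0[\Fc]$ whose depth has a unique maximizer $M$, with $D_{FT}(M;P)=1/2$ and $s_M(\pm e_1,\alpha)=1$ for all $\alpha$, such that the following hold almost surely.
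\begin{itemize}
\item[(a)] For every $n>p^2$, we have $D_{FT}(M;P_n)=0$ and $\max_AD_{FT}(A;P_n)=\frac1n\lceil\frac n{p+1}\rceil$.
\item[(b)] Every sequence of sample medians satisfies $s_{M_n}(\pm e_1,\alpha)\to\frac{2p}{p+1}$, uniformly in $\alpha\in[0,1/2]$.
\item[(c)] Every limit point $A$ of such a sequence has $D_{FT}(A;P)=\frac1{p+1}$, and $\liminf_n\rho_1(M_n,M)>0$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:gap}
Step 2 of the proof of \cite[Theorem 3.7]{GNT} handles decreasing sequences of levels in the same way as increasing ones. Along a decreasing sequence, however, the support function tends to $s_\X(u,\alpha+)$, which may have atoms. In our example $s_\X(e_2,\frac12+)$ is constant. The second coordinate of the example, taken alone, is a continuous fuzzy random number whose median has sample depth $0$. Its sample medians are nevertheless consistent, by Proposition \ref{prop:floor}.
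\end{remark}

\subsection{Consistency under a stronger continuity assumption}

\begin{definition}
The class $C^0_+[\Fc]$ consists of those $\X\in C^0[\Fc]$ for which $s_\X(u,\alpha+)$ has an atomless law for all $u\in\Sp$ and $\alpha\in[0,1)$.
\end{definition}

This class contains every continuous $\X$ whose levels depend continuously on $\alpha$. On it, Theorem 3.7 and Corollary 3.10 of \cite{GNT} are valid.

\begin{proposition}\label{prop:repair}
If $\X\in C^0_+[\Fc]$, then $\sup_A|D_{FT}(A;P_n)-D_{FT}(A;P)|\to0$ almost surely. If also $D_{FT}(\cdot;P)$ has a unique maximizer $M$, then almost surely every sequence of sample medians converges to $M$ in $d_r$ and $\rho_r$ for all $r<\infty$.
\end{proposition}

The restriction to $r<\infty$ cannot be removed.

\begin{proposition}\label{prop:sup}
Let $X$ be uniform on $[-2,-1]\cup[1,2]$, let $Z$ be an independent exponential variable, and let $\X=T(X-Z,X,X+Z)$. Then $\X\in C^0_+[\mathcal F_c(\R)]$ and its depth has a unique maximizer $M$, but $d_\infty(M_n,M)\ge2$ for every odd $n$ and every sample median $M_n$. The same bound holds for the maximizers of $D^G(\cdot;P_n)$ whenever $G\supseteq\{-1,1\}\times\{1\}$.
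\end{proposition}

The last assertion shows that \cite[Theorem 5.5]{GNT} also needs a further hypothesis.

\subsection{Absence of a rate of convergence}

A univariate median converges slowly when there is little mass near it. The next condition excludes this cause of slowness.

\begin{definition}\label{def:reg}
We say that $M\in\Fc$ is a \emph{regular median} of $\X$ if $D_{FT}(M;P)\ge1/2$ and there are $c,t_0>0$ such that, for all $u\in\Sp$, $\alpha\in[0,1]$ and $t\in(0,t_0]$,
$$\Prob\big(s_\X(u,\alpha)\ge s_M(u,\alpha)+t\big)\le\tfrac12-ct,\qquad\Prob\big(s_\X(u,\alpha)\le s_M(u,\alpha)-t\big)\le\tfrac12-ct.$$
\end{definition}

A regular median is the unique maximizer of the depth. It can be estimated at the rate $\sqrt{\log n/n}$ in $\rho_1$, and for $p=1$ the sample medians achieve this rate (Proposition \ref{prop:rate}). For $p\ge2$ they need not achieve any rate.

\begin{theorem}\label{thm:slow}
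Let $p\ge2$ and let $\eps_n\to0$ be positive numbers. There is a bounded box-valued $\X\in C^0_+[\Fc]$ with a regular median $M$, with constants $c=1/(2\sqrt p)$ and $t_0=1$, that has the following property. Almost surely, for all sufficiently large $n$, every sample median satisfies
$$\rho_1(M_n,M)\ge\eps_n.$$
\end{theorem}

\section{Proofs of the results in Section \ref{sec:main}}\label{sec:proofs}

We use two classical facts about $\R^p$. The first is the centerpoint theorem \cite{Rado,DG}: given $n$ points, repetitions allowed, there is a point such that every closed halfspace containing it contains at least $n/(p+1)$ of them. The second is that, for any law, the empirical probabilities of halfspaces converge uniformly almost surely \cite{DG,VW}.

\begin{lemma}\label{lem:centre}
\begin{itemize}
\item[(a)] Given $K_1,\dots,K_n\in\Kc$, some $K\in\Kc$ has depth at least $1/(p+1)$ with respect to them.
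\item[(b)] Let $k\ge1$ be an integer. Suppose that for each $\alpha\in(0,1]$ some element of $\Kc$ has depth at least $k/n$ with respect to the $\alpha$-levels of $\X_1,\dots,\X_n$. Then $\max_AD_{FT}(A;P_n)\ge k/n$.
\end{itemize}
In particular, $\max_AD_{FT}(A;P_n)\ge\frac1n\lceil\frac n{p+1}\rceil$ for every sample.
\end{lemma}

\begin{proof}
(a) Let $k=\lceil n/(p+1)\rceil$, let $q(u)$ be the $k$-th largest of the numbers $s_{K_i}(u)$, and let
$$K:=\{z:\langle u,z\rangle\le q(u)\text{ for all }u\in\Sp\}.$$
Fix $v\in\Sp$. Choose $z_i\in K_i$ with $\langle v,z_i\rangle=s_{K_i}(v)$, and let $z$ be a centerpoint of the $z_i$. For every $u$, at least $k$ indices satisfy $\langle u,z\rangle\le\langle u,z_i\rangle\le s_{K_i}(u)$. Hence $z\in K$, and so $K\in\Kc$. At least $k$ indices satisfy $s_{K_i}(v)=\langle v,z_i\rangle\le\langle v,z\rangle\le s_K(v)$, and at least $k$ satisfy $s_{K_i}(v)\ge q(v)\ge s_K(v)$.

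(b) Let $q(u,\alpha)$ and $q'(u,\alpha)$ be the $k$-th largest and the $k$-th smallest of the numbers $s_{\X_i}(u,\alpha)$. For $\alpha>0$ let $W_\alpha:=\{z:\langle u,z\rangle\le q(u,\alpha)\text{ for all }u\in\Sp\}$. This set contains the set given by the hypothesis, so it is non-empty and $q'(u,\alpha)\le s_{W_\alpha}(u)\le q(u,\alpha)$. Since $q$ is bounded, and non-increasing and left-continuous in $\alpha$, the $W_\alpha$ are the positive levels of some $W\in\Fc$. The inequalities $q'\le s_W\le q$ extend to $\alpha=0$ by right-continuity.
\end{proof}

The next lemma covers the exact depth and its grid versions at once. Its second step adapts the semicontinuity argument of \cite[Theorem 3.3]{GNT}.

\begin{lemma}\label{lem:compact}
Let $S$ be the set of dyadic rationals in $[0,1]$ and let $U$ be a countable dense subset of $\Sp$. Let $G_1\subseteq G_2\subseteq\cdots$ satisfy $\bigcup_nG_n\supseteq U\times S$. Almost surely, the following holds for all $\tau>0$, all $n_k\to\infty$ and all $A_k\in\Fc$. If $\liminf_kD^{G_{n_k}}(A_k;P_{n_k})\ge\tau$, then $\{A_k\}_k$ is precompact and its limit points have $D_{FT}(\cdot;P)\ge\tau$.
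\end{lemma}

\begin{proof}
We work on the almost sure event on which the empirical distribution function of $s_\X(u,\beta)$ converges uniformly for every $(u,\beta)\in U\times S$. Since the hypothesis passes to subsequences, it suffices to find one limit point of depth at least $\tau$.

{\it Step 1.} Take a finite $1/2$-net $U'\subseteq U$, and $R>0$ with $\Prob(s_\X(u,0)>R)<\tau/2$ for $u\in U'$. By \eqref{eq:basic}, for large $k$ we have $s_{A_k}(u,0)\le R$ on $U'$, so that $\|(A_k)_0\|\le2R$. By Blaschke's selection theorem and a diagonal argument, we may pass to a subsequence along which $(A_k)_\beta\to K_\beta\in\Kc$ for every $\beta\in S$. The $K_\beta$ are nested. The sets $A_\alpha:=\bigcap_{\beta\in S,\,\beta<\alpha}K_\beta$, $\alpha>0$, therefore define $A\in\Fc$, with $s_A(u,\alpha)=\lim_{\beta\uparrow\alpha}s_{K_\beta}(u)$.

For all but countably many $\alpha\in(0,1)$, each of the monotone functions $\beta\mapsto s_{K_\beta}(u)$, $u\in U$, has equal left and right limits at $\alpha$. For such $\alpha$, monotonicity gives $s_{A_k}(u,\alpha)\to s_A(u,\alpha)$ on $U$. The common Lipschitz bound then gives $d_H((A_k)_\alpha,A_\alpha)\to0$. By dominated convergence, $d_r(A_k,A)\to0$ for all $r<\infty$.

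{\it Step 2.} For a real random variable $Y$ write $HD(t;Y):=\min\{\Prob(Y\le t),\Prob(Y\ge t)\}$. If $Y_j\to Y$ pointwise and $t_j\to t$, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
HD(t;Y)\ge\limsup_jHD(t_j;Y_j).
\end{equation}
On our event, $\liminf_kHD(s_{A_k}(u,\beta);s_\X(u,\beta))\ge\tau$ for $(u,\beta)\in U\times S$. By \eqref{eq:fatou}, we get $HD(s_{K_\beta}(u);s_\X(u,\beta))\ge\tau$. Letting $\beta\uparrow\alpha$ in \eqref{eq:fatou} yields $HD(s_A(u,\alpha);s_\X(u,\alpha))\ge\tau$ for $u\in U$ and $\alpha>0$. Two further applications extend this to all $u\in\Sp$ and to $\alpha=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
The first assertion follows from Lemmas \ref{lem:centre} and \ref{lem:compact}. For $p=1$, a limit point $A$ has depth at least $1/2$, so every $s_A(u,\alpha)$ is a median of $s_\X(u,\alpha)$. By \cite[Theorem 4.4]{GNTmed}, the elements of $\mathcal F_c(\R)$ with this property are exactly the maximizers of $D_{FT}(\cdot;P)$. Hence $M$ is the only limit point.
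\end{proof}

The examples rest on two more lemmas. The first identifies the population median.

\begin{lemma}\label{lem:sym}
Let $x$ be a random spread and $\mu$ a deterministic one. Suppose that, for each $\alpha\in[0,1]$, the law of $x(\alpha)-\mu(\alpha)$ is symmetric about $0$ and has $0$ in its support. Suppose also that $\langle|u|,x(\alpha)\rangle$ is atomless for all $u\in\Sp$ and all $\alpha$. Then $B[x]$ is continuous, and $B[\mu]$ is the unique maximizer of its depth, with value $1/2$.
\end{lemma}

\begin{proof}
The law of $\langle|u|,x(\alpha)\rangle$ is atomless and symmetric about $\langle|u|,\mu(\alpha)\rangle$, which lies in its support. Its univariate depth is therefore $1/2$ at that point and smaller at every other point.
\end{proof}

The second forces deep sets to be wide. Its conclusion does not involve the amplitude $b$ of the fluctuations in the last $p-1$ coordinates.

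\begin{lemma}\label{lem:force}
Let $p\ge2$, $\mu\in\R^p$ and $a,b,\delta>0$. Consider boxes $B(x_1),\dots,B(x_n)$ of three kinds, with $n=n^++n^-+n^\circ$. There are $n^+$ \emph{large} ones, with $x_i\ge\mu+(a,b\one)$, and $n^-$ \emph{small} ones, with $x_i\le\mu-(a,b\one)$. The remaining $n^\circ$ are \emph{active}:
$$x_i=\mu+(az_i,b\xi_i),\qquad z_i\in[-1,1],\quad\xi_i=(\xi_{i,2},\dots,\xi_{i,p})\in[-1,1]^{p-1}.$$
Let $h\ge0$ be an integer with $ph<n^\circ$. Rank the active boxes by increasing $z_i$, and let $t$ be the value of $z_i$ of rank $ph+1$. For $l=2,\dots,p$, put $\xi^*_{i,l}=1$ if the rank of $i$ lies in $((l-2)h,(l-1)h]$, and $\xi^*_{i,l}=0$ otherwise.

If $\|\xi_i-\xi_i^*\|_\infty\le\delta$ for all active $i$, then every $K\in\Kc$ with depth greater than $(\max\{n^+,n^-\}+h)/n$ satisfies
$$s_K(\pm e_1)\ge\mu_1+a\big(t-4(p-1)\delta\big).$$
\end{lemma}

\begin{proof}
Let $l\ge2$. The inequality $x_{i,l}>\mu_l+b\delta$ can hold only for the large boxes and for the $h$ active boxes with $\xi^*_{i,l}=1$. By \eqref{eq:basic},
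\begin{equation}\label{eq:up}
s_K(e_l)\le\mu_l+b\delta,\qquad l=2,\dots,p.
\end{equation}

Now let $w=\pm\frac b{2a}e_1+e_2+\dots+e_p$ and $y_i:=\langle|w|,x_i-\mu\rangle/b$. For an active box, $y_i=z_i/2+\sum_l\xi_{i,l}$. If its rank is at most $(p-1)h$, then $y_i\ge-\frac12+1-(p-1)\delta$. If its rank exceeds $ph$, then $y_i\ge t/2-(p-1)\delta$. For a large box, $y_i\ge1/2$. Since $t\le1$, at most $n^-+h$ boxes have $y_i<t/2-(p-1)\delta$. By \eqref{eq:basic},
$$s_K(w)\ge\langle|w|,\mu\rangle+b\big(t/2-(p-1)\delta\big).$$
On the other hand, subadditivity and \eqref{eq:up} give
$$s_K(w)\le\frac b{2a}s_K(\pm e_1)+\sum_{l\ge2}\mu_l+(p-1)b\delta.$$
Comparing the two bounds and dividing by $b/(2a)$ proves the lemma.
\end{proof}

In the next two proofs, $\xi^0,\xi^1,\dots$ are independent and uniform on $[-1,1]^{p-1}$, and $\xi^j_i$ is the copy of $\xi^j$ attached to $\X_i$. For each $n$, the arrays $(\xi^j_1,\dots,\xi^j_n)$, $j\ge1$, are almost surely dense in the cube $[-1,1]^{(p-1)n}$. By compactness, the probability that every point of this cube is within supremum distance $\delta$ of one of the first $N$ arrays tends to $1$ as $N\to\infty$.

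\begin{proof}[Proof of Theorem \ref{thm:wrong}]
{\it Step 1.} For $j\ge1$ put
\begin{equation}\label{eq:Ij}
\alpha_j:=\frac12+\frac1{2\log_2(j+1)},\qquad I_j:=(\alpha_{j+1},\alpha_j].
\end{equation}
These intervals partition $(1/2,1]$. Let $Z$ be uniform on $[-1,1]$ and independent of the $\xi^j$. Define $\X=B[x]$ by
$$x(\alpha):=\begin{cases}\big(1+Z,\ (4-2^{2-j})\one+2^{-j}\xi^j\big),&\alpha\in I_j,\\[2pt]\big(1+Z,\ 5\cdot\one+\xi^0\big),&\alpha\in[0,1/2].\end{cases}$$
On $I_j$ the last $p-1$ coordinates lie in $[4-5\cdot2^{-j},\,4-3\cdot2^{-j}]$. These ranges are disjoint, increase with $j$ and lie in $(0,4)$. So $x$ is a bounded spread. Lemma \ref{lem:sym} applies with $\mu(\alpha)=\mathbb E\,x(\alpha)$, and gives the stated properties of $M=B[\mu]$.

{\it Step 2.} We work on the almost sure event on which the $Z_i$ are distinct and the arrays are dense for every $n$. Let $Z_{(1)}<\dots<Z_{(n)}$ be the order statistics. We claim that, if $ph<n$ and $D_{FT}(A;P_n)>h/n$, then
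\begin{equation}\label{eq:squeeze}
1+Z_{(ph+1)}\le s_A(\pm e_1,\alpha)\le1+Z_{(n-h)}\qquad\text{for all }\alpha\le1/2.
\end{equation}
The upper bound follows from \eqref{eq:basic}. For the lower bound, fix $\delta>0$ and form the array $\xi^*$ of Lemma \ref{lem:force}, with $z_i=Z_i$ and all boxes active. By density, some $j\ge1$ satisfies $\|\xi_i^j-\xi^*_i\|_\infty\le\delta$ for all $i\le n$. The lemma, with $a=1$ and $b=2^{-j}$, gives
$$s_A(\pm e_1,\alpha)\ge s_A(\pm e_1,\alpha_j)\ge1+Z_{(ph+1)}-4(p-1)\delta.$$
Letting $\delta\to0$ proves the claim.

{\it Step 3.} By density, some $j\ge1$ has $\xi^j_{i,2}>0$ for all $i\le n$. Then $s_{\X_i}(e_2,\alpha_j)>s_M(e_2,\alpha_j)$ for all $i\le n$, so $D_{FT}(M;P_n)=0$. Let $k=\lceil n/(p+1)\rceil$. For $n>p^2$ we have $pk\le p(n+p)/(p+1)<n$. If some $A$ had sample depth greater than $k/n$, then \eqref{eq:squeeze} with $h=k$ would give $pk+1\le n-k$, which is false. Together with Lemma \ref{lem:centre}, this proves (a).

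Every sample median satisfies \eqref{eq:squeeze} with $h=k-1$. Both bounds tend almost surely to the quantile of order $p/(p+1)$ of $1+Z$, which is $2p/(p+1)$. This proves (b).

By (b), a limit point $A$ has $s_A(e_1,\alpha)=2p/(p+1)$ for almost all $\alpha\le1/2$. Its depth is thus at most $\Prob(1+Z\ge2p/(p+1))=1/(p+1)$. Proposition \ref{prop:floor} gives the reverse inequality and precompactness. Since $M$ is not a limit point, $\liminf_n\rho_1(M_n,M)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
Fix $\eps>0$. We cover the indicators of the events $\{s_\X(u,\alpha)\le t\}$ and $\{s_\X(u,\alpha)\ge t\}$ by finitely many brackets of $L^1$ size at most $\eps$. Choose $T$ with $\Prob(\|\X_0\|\ge T)\le\eps$. Two brackets then cover all the indicators with $|t|\ge T$.

Let $(u,\alpha,t)\in\Sp\times[0,1]\times[-T,T]$, and let $(u',\alpha',t')$ differ from it by at most $\delta$ in each component. If $\alpha'\le\alpha$, then $s_\X(u',\alpha')-t'$ differs from $Y:=s_\X(u,\alpha)-t$ by at most
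$$\omega_\delta:=\delta(1+\|\X_0\|)+s_\X(u,\max\{\alpha-\delta,0\})-s_\X(u,\alpha).$$
We have $\omega_\delta\to0$ as $\delta\to0$, and $Y\ne0$ almost surely. So $\Prob(|Y|\le\omega_\delta)\le\eps$ for small $\delta$. Outside this event, $s_\X(u',\alpha')-t'$ has the sign of $Y$, and hence two brackets suffice for all these triples. If $\alpha'>\alpha$, the same argument applies with $Y:=s_\X(u,\alpha+)-t$ and
$$\omega_\delta:=\delta(1+\|\X_0\|)+s_\X(u,\alpha+)-s_\X(u,\min\{\alpha+\delta,1\}).$$
Compactness now gives a finite cover.

A class that has finite bracket covers for all $\eps$ satisfies the uniform strong law \cite[Theorem 2.4.1]{VW}. This proves the first assertion. The second follows from Lemma \ref{lem:compact}, because $D_{FT}(M_n;P_n)\ge D_{FT}(M;P_n)\to D_{FT}(M;P)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sup}]
Both $s_\X(1,\alpha)$ and $s_\X(-1,\alpha)$ are continuous in $\alpha$ and have the atomless law of $X+(1-\alpha)Z$. For $\alpha<1$ this law has a positive density on $(-2,\infty)$, and so a unique median $g(\alpha)$. We have $g(\alpha)>1$, because $\Prob(X+(1-\alpha)Z\le1)<1/2$. Also $g(\alpha)\to1$ as $\alpha\uparrow1$, because $\Prob(X\le t)>1/2$ for every $t>1$.

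By Proposition \ref{prop:floor}, some $M$ has depth at least $1/2$. Any such $M$ has $M_\alpha=[-g(\alpha),g(\alpha)]$ for $\alpha<1$, and hence $M_1=[-1,1]$. So $M$ is the unique maximizer.

For odd $n$, Lemma \ref{lem:centre} shows that a maximizer of $D^G(\cdot;P_n)$ has value at least $(n+1)/(2n)$. By \eqref{eq:basic}, its $1$-level is the single point given by the sample median of $X_1,\dots,X_n$. This point has absolute value at least $1$, so it lies at Hausdorff distance at least $2$ from $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
We split the levels into blocks. In each block we repeat the previous construction, with finitely many arrays and on a small part of the population.

{\it Step 1.} Let $\lambda=(p+1)/(p+2)$. For $\nu\ge1$ put
$$\eta_\nu:=\lambda^\nu,\qquad L_\nu:=5+6\sum_{1\le i<\nu}\eta_i,\qquad J_\nu:=(2^{-\nu},2^{1-\nu}],$$
and let $L_\infty:=\lim_\nu L_\nu<\infty$. Positive integers $N_\nu$ will be chosen in Step 4. Split $J_\nu$ into intervals $J_{\nu,1},\dots,J_{\nu,N_\nu}$, open on the left, closed on the right and numbered from right to left, so that the last one contains the left half of $J_\nu$.

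Let $V$ and $Z$ be uniform on $[-1,1]$, independent of each other and of the $\xi^j$. For $\alpha\in J_{\nu,j}$ define
$$\mu(\alpha):=\big(L_\nu,\ (L_\nu-2^{2-j}\eta_\nu)\one\big),\qquad
x(\alpha):=\mu(\alpha)+\begin{cases}V\one,&|V|>\eta_\nu,\\ \eta_\nu\,(Z,2^{-j}\xi^j),&|V|\le\eta_\nu.\end{cases}$$
Put $\mu(0):=L_\infty\one$ and $x(0):=(L_\infty+V)\one$.

Within a block, $x$ is non-decreasing in $j$, as in the proof of Theorem \ref{thm:wrong}. On $J_\nu$, the coordinates of $x(\alpha)-V\one$ lie in $[L_\nu-4\eta_\nu,L_\nu+2\eta_\nu]$, and $L_{\nu+1}-4\eta_{\nu+1}\ge L_\nu+2\eta_\nu$. So $x$ is a spread, and so is $\mu=\mathbb E\,x$. Let $\X=B[x]$ and $M=B[\mu]$. All their levels lie in the ball of radius $R:=(L_\infty+1)\sqrt p$.

Lemma \ref{lem:sym} applies, so $\X$ is continuous and $M$ has depth $1/2$. Each right limit of $x$ equals its value at some fixed level, and hence $\X\in C^0_+[\Fc]$.

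To check regularity, let $Y:=\langle|u|,x(\alpha)-\mu(\alpha)\rangle/\|u\|_1$. For $\alpha=0$ we have $Y=V$. For $\alpha\in J_\nu$ we have $Y=V$ if $|V|>\eta_\nu$, and $Y=\eta_\nu Y'$ otherwise. Here $Y'$ is independent of $V$, takes values in $[-1,1]$, and is a sum of independent centred uniform variables. Its density is symmetric and unimodal, so $\Prob(|Y'|<t)\ge t$ for $t\in[0,1]$. Considering $t\le\eta_\nu$ and $t>\eta_\nu$ separately, we get $\Prob(|Y|<t)\ge t$ for $t\in[0,1]$. Since $Y$ is symmetric and $1\le\|u\|_1\le\sqrt p$, Definition \ref{def:reg} holds with the stated constants.

{\it Step 2.} Since $\lambda>p/(p+1)$ and $p\ge2$, we can choose $\gamma$ with
$$\frac1{2p}<\gamma<\frac12-\frac{p-1}{2(p+1)\lambda}.$$
Then $\gamma<1/(p+1)$. Put $\beta:=(2p\gamma-1)/3>0$ and $\delta:=\beta/(4p)$. For each $\nu\ge2$ we can choose $\tau_\nu$ with
\begin{equation}\label{eq:tau}
\frac{1-\eta_\nu}2+\gamma\eta_\nu<\tau_\nu<\frac{1-\eta_{\nu-1}}2+\frac{\eta_{\nu-1}}{p+1},
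\end{equation}
because the inequality between the outer terms is the upper bound on $\gamma$. Note that $\tau_\nu<1/2$.

Let $n^+_\nu$, $n^-_\nu$ and $n^\circ_\nu$ count the $i\le n$ with $V_i>\eta_\nu$, $V_i<-\eta_\nu$ and $|V_i|\le\eta_\nu$, respectively. Put $h:=\lfloor\gamma\eta_\nu n\rfloor$. For fixed $\nu\ge2$, the following conditions hold almost surely for all large $n$.
\begin{itemize}
\item[(i)] For $\alpha\in J_1\cup\dots\cup J_{\nu-2}$, the set $M_\alpha$ has depth at least $\tau_\nu$ with respect to the $\alpha$-levels of the sample.
\item[(ii)] $\min\{n^+_{\nu-1},n^-_{\nu-1}\}+n^\circ_{\nu-1}/(p+1)\ge\tau_\nu n$.
\item[(iii)] $\max\{n^+_\nu,n^-_\nu\}+h<\tau_\nu n$ and $ph<n^\circ_\nu$.
\item[(iv)] Among the $Z_i$ with $i\le n$ and $|V_i|\le\eta_\nu$, the one of rank $ph+1$ is at least $2\beta$.
\end{itemize}
Indeed, (i) involves finitely many symmetric random vectors $x(\alpha)$, and follows from the uniform strong law for halfspaces. Conditions (ii) and (iii) follow from the strong law, \eqref{eq:tau} and $p\gamma<1$. The order statistic in (iv) tends to $2p\gamma-1=3\beta$. None of the four conditions depends on $N_{\nu-1},N_\nu,\dots$

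{\it Step 3.} Suppose that (i)--(iv) hold, together with the following condition.
\begin{itemize}
\item[(v)] Every point of $[-1,1]^{(p-1)n}$ is within supremum distance $\delta$ of $(\xi^j_1,\dots,\xi^j_n)$ for some $1\le j\le N_\nu$.
\end{itemize}
We first bound the maximal sample depth from below. Let $\alpha\in J_{\nu'}$ with $\nu'\ge\nu-1$. The observations with $|V_i|\le\eta_{\nu-1}$ satisfy $\|x_i(\alpha)-\mu(\alpha)\|_\infty\le\eta_{\nu-1}$. Their boxes are therefore contained in those with $V_i>\eta_{\nu-1}$, and contain those with $V_i<-\eta_{\nu-1}$. Apply Lemma \ref{lem:centre}(a) to these $n^\circ_{\nu-1}$ intermediate boxes. In each direction, the support function of the resulting set lies between the extreme values of theirs. By (ii), this set has depth at least $\tau_\nu$ with respect to all $n$ boxes. The remaining positive levels are covered by (i). By Lemma \ref{lem:centre}(b), every sample median $M_n$ has sample depth at least $\tau_\nu$.

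Next we apply Lemma \ref{lem:force} in the block $J_\nu$. The active boxes are those with $|V_i|\le\eta_\nu$, and the others are large or small according to the sign of $V_i$. By (v), we can choose $j\le N_\nu$ whose array is within $\delta$ of $\xi^*$ on the active indices. With $a=\eta_\nu$ and $b=2^{-j}\eta_\nu$, conditions (iii) and (iv) give
$$s_{M_n}(e_1,\alpha)\ge L_\nu+\beta\eta_\nu\qquad\text{for }\alpha\in J_{\nu,j}.$$
By monotonicity, this also holds on the left half of $J_\nu$, where $s_M(e_1,\alpha)=L_\nu$.

As $M_n$ has positive sample depth, its levels lie in the ball of radius $R$. On the left half of $J_\nu$ we thus have $s_{M_n}(u,\alpha)-s_M(u,\alpha)\ge\beta\eta_\nu/2$ whenever $\|u-e_1\|\le\beta\eta_\nu/(4R)$. Integrating, we get
\begin{equation}\label{eq:Delta}
\rho_1(M_n,M)\ge\Delta_\nu,
\end{equation}
where $\Delta_\nu>0$ depends only on $p$, $\gamma$ and $\nu$.

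{\it Step 4.} We choose $n_2,N_1,n_3,N_2,\dots$ in this order, with $n_\nu$ strictly increasing. Given $N_1,\dots,N_{\nu-2}$, take $n_\nu$ so large that $\eps_n\le\Delta_\nu$ for all $n\ge n_\nu$, and that with probability at least $1-2^{-\nu}$ conditions (i)--(iv) hold for all $n\ge n_\nu$. Then take $N_{\nu-1}$ so large that, with probability at least $1-2^{-\nu}$, condition (v) holds for the block $\nu-1$ and the sample size $n_\nu$. It then holds for all smaller sample sizes too.

By the Borel--Cantelli lemma, almost surely for all large $\nu$, conditions (i)--(v) hold for the block $\nu$ and all $n\in[n_\nu,n_{\nu+1}]$. For these $n$, \eqref{eq:Delta} gives $\rho_1(M_n,M)\ge\eps_n$.
\end{proof}

\section{On the refinement of the grid}\label{sec:grid}

Let $S_m:=\{i/2^m:i=0,\dots,2^m\}$ be the grid of \cite{GNT}. Given finite sets $U_n\subseteq\Sp$ and integers $m_n\ge0$, put $G_n:=U_n\times S_{m_n}$.

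\begin{definition}
A \emph{grid median} is a maximizer of $D^{G_n}(\cdot;P_n)$ over $\Fc$. The grids are \emph{admissible} if $m_n$ is non-decreasing and tends to infinity, the sets $U_n$ are increasing with dense union, and $\log|U_n|=o(n)$.
\end{definition}

For example, $U_n$ may consist of the first $n$ terms of a sequence of uniform random directions drawn independently of the data, as in the random Tukey depth \cite{CN}. The next theorem then applies conditionally on the directions.

\subsection{The exact loss of depth}

The relative entropy between Bernoulli laws, in bits and with the usual conventions, is
$$\kl(\tau\|\theta):=\tau\log_2\frac\tau\theta+(1-\tau)\log_2\frac{1-\tau}{1-\theta}.$$
For $\theta\in[\frac1{p+1},1]$ and $\kappa\in[0,\infty]$ define
$$\Lambda_p(\theta,\kappa):=\min\Big\{\tau\in\big[\tfrac1{p+1},\theta\big]:\ \kl(\tau\|\theta)\le\kappa\Big\}.$$
The \emph{maximal depth} $\sup_AD_{FT}(A;P)$ is at least $1/(p+1)$, by Proposition \ref{prop:floor}. It is at most $1/2$ when $\X$ is continuous. Part (b) below thus covers every value possible for continuous distributions.

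\begin{theorem}\label{thm:grid}
For admissible grids, write $\kappa:=\limsup_nm_n/n$.
\begin{itemize}
\item[(a)] Let $\X\in L^0[\Fc]$ have maximal depth $\theta$. For any admissible grids, almost surely, every sequence of grid medians is precompact and its limit points satisfy $D_{FT}(\cdot;P)\ge\Lambda_p(\theta,\kappa)$.
\item[(b)] Let $p\ge2$ and $\theta\in[\frac1{p+1},\frac12]$. There is a bounded box-valued $\X\in C^0[\Fc]$ with maximal depth $\theta$, and with a unique maximizer if $\theta=1/2$, that has the following property. For any admissible grids, almost surely, some sequence of grid medians has a limit point of depth exactly $\Lambda_p(\theta,\kappa)$. If $m_n/n\to\kappa$, all limit points of that sequence have this depth.
\end{itemize}
\end{theorem}

We have $\Lambda_p(\theta,0)=\theta$, while $\Lambda_p(1/2,\kappa)<1/2$ for $p\ge2$ and $\kappa>0$. This gives the following threshold.

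\begin{corollary}\label{cor:threshold}
Let $p\ge2$ and let the grids be admissible. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\X\in L^0[\Fc]$ whose depth has a unique maximizer $M$, almost surely every sequence of grid medians converges to $M$ in $d_r$ and $\rho_r$ for all $r<\infty$.
\item[(b)] The same holds for every such $\X$ in $C^0[\Fc]$.
\item[(c)] $m_n=o(n)$.
\end{itemize}
\end{corollary}

Since $\kl(\tau\|1/2)=1-H(\tau)$, the case $\theta=1/2$ gives the formula in the introduction. In the plane, the worst value $1/3$ is reached as soon as $\kappa\ge5/3-\log_23\approx0.082$.

\subsection{Grids of polynomial size}

The last result applies in particular to the distributions of Theorem \ref{thm:slow}.

\begin{proposition}\label{prop:rate}
Let $\X\in L^0[\Fc]$ have a regular median $M$. Suppose that $U_n$ is an $n^{-1/2}$-net, that $2^{m_n}\ge\sqrt n$, and that $\log|G_n|=O(\log n)$. Then almost surely every sequence of grid medians satisfies
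$$\rho_1(M_n,M)=O\big(\sqrt{\log n/n}\big).$$
If $p=1$, the same holds for every sequence of sample medians.
\end{proposition}

\section{Concluding remarks}\label{sec:conc}

For fuzzy numbers, uniqueness of the Tukey median implies its consistency in the integral metrics. For fuzzy vectors, subadditivity of the support function links the directions, and nestedness links the levels. Together they allow tiny fluctuations in some coordinates to displace every deepest set in another coordinate. This is the source of Theorems \ref{thm:wrong} and \ref{thm:slow}.

The grid of \cite{GNT} was proposed for computational reasons. Corollary \ref{cor:threshold} and Proposition \ref{prop:rate} give it a statistical role as well. Combined with a finite set of directions and refined slowly enough, it provides guarantees that the exact median lacks.

The examples in the three theorems have infinitely many independent components, so they give no lower bounds for models with finitely many parameters. Definition \ref{def:reg} bounds the mass near the median only from below, and the marginal densities in Theorem \ref{thm:slow} are not uniformly bounded above. Finally, Theorems \ref{thm:wrong} and \ref{thm:slow} concern every maximizer, whereas Theorem \ref{thm:grid}(b) concerns the worst one. We have not determined the loss of depth under the best choice of grid median.

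\section*{Appendix to Section \ref{sec:grid}}
\subsection*{Proofs of the results in Section \ref{sec:grid}}

\begin{proof}[Proof of Theorem \ref{thm:grid}(a)]
Write $\Lambda=\Lambda_p(\theta,\kappa)$ and $k_n/n=\max_AD^{G_n}(A;P_n)$. By Lemma \ref{lem:compact}, it suffices to show that $\liminf_nk_n/n\ge\Lambda$ almost surely. Since $D^{G_n}\ge D_{FT}$, Lemma \ref{lem:centre} gives $k_n/n\ge1/(p+1)$. So we may assume $\Lambda>1/(p+1)$.

Let $\tau\in(\frac1{p+1},\Lambda)$. Then $\kl(\tau\|\theta)>\kappa$, so some $\theta'\in(\tau,\theta)$ has $\kl(\tau\|\theta')>\kappa$. Fix $A$ with $D_{FT}(A;P)\ge\theta'$. The quantity $nD^{G_n}(A;P_n)$ is the minimum of $2|G_n|$ binomial variables, each with success probability at least $\theta'$. The Chernoff bound \cite[Theorem 1]{Hoeffding} gives
$$\Prob\big(D^{G_n}(A;P_n)\le\tau\big)\le2|U_n|(2^{m_n}+1)\,2^{-n\kl(\tau\|\theta')}.$$
This is summable in $n$, so $\liminf_nk_n/n\ge\tau$ almost surely. Let $\tau\uparrow\Lambda$ along a sequence.
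\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}(b)]
{\it Step 1.} Take the following independent variables. For $j\ge0$, $\zeta^j$ is uniform on $[-1,1]^p$. For $j\ge1$, $\ell_j$ is uniform on $\{1,\dots,p\}$, and $\sigma_j$ takes the values $0,-1,1$ with probabilities $\frac1{j+1}$, $\frac{j\theta}{j+1}$, $\frac{j(1-\theta)}{j+1}$. Put $Y_j:=\sigma_je_{\ell_j}+\zeta^j/(8p)$, so that $\|Y_j\|_\infty\le2$. With the intervals \eqref{eq:Ij}, define
$$\begin{array}{lll}
\mu(\alpha):=(4-2^{2-j})\one,&\quad x(\alpha):=\mu(\alpha)+2^{-j-1}Y_j,&\quad\alpha\in I_j,\\[2pt]
\mu(\alpha):=5\cdot\one,&\quad x(\alpha):=\mu(\alpha)+\zeta^0,&\quad\alpha\in[0,1/2].
\end{array}$$
As in the proof of Theorem \ref{thm:wrong}, these are bounded spreads. Each $x(\alpha)$ has a density, so $\X:=B[x]$ is continuous.

If $\theta=1/2$, Lemma \ref{lem:sym} shows that $B[\mu]$ is the unique maximizer. For general $\theta$, the law of $Y_j$ is at least $2\theta$ times the symmetric law that it has when $\theta=1/2$. Every closed halfspace containing $0$ thus has probability at least $\theta$, and so $D_{FT}(B[\mu];P)\ge\theta$.

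{\it Step 2.} Choose $u_0,u_1,\dots,u_p\in\bigcup_nU_n$ with positive coordinates, close to $\one/\sqrt p,e_1,\dots,e_p$ respectively. If they are close enough, we can write $w_0:=\sqrt p\,u_0=w_1+\dots+w_p$, where $w_l$ is a positive multiple of $u_l$ and $\|w_l-e_l\|_1\le1/(16p)$. Then $\langle w_l,Y_j\rangle$ is within $1/(4p)$ of $\sigma_j$ if $\ell_j=l$, and within $1/(4p)$ of $0$ otherwise. It follows that
$$\langle w_l,Y_j\rangle\le\frac1{4p}\ \text{ unless }(\sigma_j,\ell_j)=(1,l),\qquad\langle w_0,Y_j\rangle\ge\frac34\ \text{ if }\sigma_j=1.$$

Let $Q$ denote either probabilities or sample frequencies. Suppose that $G$ contains $(u_0,\alpha),\dots,(u_p,\alpha)$ for some $\alpha\in I_j$. We claim that every $A\in\Fc$ satisfies
\begin{equation}\label{eq:obstruction}
D^G(A;Q)\le\max\Big\{Q(\sigma_j\le0),\ \max_lQ(\sigma_j=1,\ell_j=l)\Big\}.
\end{equation}
Otherwise \eqref{eq:basic} would give
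$$s_A(w_l,\alpha)\le\langle w_l,\mu(\alpha)\rangle+\frac{2^{-j-1}}{4p}\quad(1\le l\le p),\qquad s_A(w_0,\alpha)\ge\langle w_0,\mu(\alpha)\rangle+\frac34\,2^{-j-1}.$$
This contradicts $s_A(w_0,\alpha)\le\sum_{l\ge1}s_A(w_l,\alpha)$.

Take $Q=P$ and $G=\Sp\times[0,1]$ in \eqref{eq:obstruction}, and let $j\to\infty$. Since $(1-\theta)/p\le\theta$, the maximal depth is at most $\theta$. By Step 1 it equals $\theta$.

{\it Step 3.} Let $\Lambda$ and $k_n$ be as in the proof of (a). If $\Lambda=\theta$, the conclusion follows from (a). Assume then that $\Lambda<\theta$. Let $\mathcal N$ be an infinite set of integers along which $m_n/n\to\kappa$, taking $\mathcal N=\mathbb N$ if the full sequence converges. We show that almost surely
\begin{equation}\label{eq:collapse}
\limsup_{n\in\mathcal N}k_n/n\le\Lambda.
\end{equation}

Fix $\tau\in(\Lambda,\theta)$. As $\kl(\cdot\|\theta)$ is strictly decreasing on $[0,\theta]$, there is $\kappa'$ with $\kl(\tau\|\theta)<\kappa'<\kappa$. Let $E_{n,j}$ be the following event for the first $n$ observations: exactly $\lfloor\tau n\rfloor$ have $\sigma_j=-1$, all the others have $\sigma_j=1$, and among the latter the $p$ values of $\ell_j$ occur as evenly as possible.

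For $j\ge n$, the probability that no observation has $\sigma_j=0$ is at least $1/e$. Conditionally on this, we have $n$ independent draws from the law $\pi=(\theta,\frac{1-\theta}p,\dots,\frac{1-\theta}p)$ on $p+1$ symbols. Any possible frequency vector $f$ occurs with probability at least $(n+1)^{-p-1}2^{-n\mathrm{KL}(f\|\pi)}$, where $\mathrm{KL}$ is the relative entropy in bits \cite[Theorem 11.1.4]{CT}. The vectors defining $E_{n,j}$ tend to $(\tau,\frac{1-\tau}p,\dots,\frac{1-\tau}p)$, whose relative entropy with respect to $\pi$ is $\kl(\tau\|\theta)$. Hence
$$\Prob(E_{n,j})\ge2^{-n(\kl(\tau\|\theta)+o(1))},\qquad\text{uniformly in }j\ge n.$$
For fixed $n$ these events are independent. The probability that none with $n\le j\le2^{\kappa'n}$ occurs is therefore at most
$$\exp\big(-(2^{\kappa'n}-n)\,2^{-n(\kl(\tau\|\theta)+o(1))}\big),$$
which is summable. So almost surely one of them occurs for all large $n$.

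By \eqref{eq:Ij}, the length of $I_j$ is at least $1/(2(j+2)\log_2^2(j+2))$. Since $\kappa'<\kappa$, this exceeds $2^{-m_n}$ for all $j\le2^{\kappa'n}$ when $n\in\mathcal N$ is large. Each of these intervals then meets $S_{m_n}$. Also $u_0,\dots,u_p\in U_n$ for large $n$. On $E_{n,j}$, \eqref{eq:obstruction} gives
$$\frac{k_n}n\le\max\Big\{\tau,\frac{1-\tau}p+\frac2n\Big\}\le\tau+\frac2n.$$
Letting $\tau\downarrow\Lambda$ along a sequence proves \eqref{eq:collapse}.

{\it Step 4.} Let $n$ be so large that $U_n$ is a $1/2$-net, and let $A^n$ be any grid median. Let $q_n(u)$ be the $k_n$-th largest of the numbers $s_{\X_i}(u,0)$, and put
$$W_n:=\{z:\langle u,z\rangle\le q_n(u)\text{ for all }u\in U_n\}.$$
This is a compact convex set containing the $0$-level of $A^n$. Let $M_n$ be obtained from $A^n$ by replacing every level $\alpha\le1/2$ by $W_n$. The data do not depend on $\alpha\in[0,1/2]$, and $s_{A^n}(u,0)\le s_{W_n}(u)\le q_n(u)$ on $U_n$. So $M_n$ is again a grid median.

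At a boundary point of $W_n$, one of the finitely many constraints is an equality. Hence $s_{W_n}(v_n)=q_n(v_n)$ for some $v_n\in U_n$, and therefore
\begin{equation}\label{eq:tight}
P_n\big(s(v_n,0)>s_{W_n}(v_n)\big)<k_n/n.
\end{equation}

By (a), the sequence $\{M_n\}_{n\in\mathcal N}$ has limit points. Let $A$ be any of them. Along the corresponding subsequence, $W_n$ converges in $d_H$ to a set $W$, and $A_\alpha=W$ for almost all $\alpha\le1/2$. We may also assume that $v_n\to v$. The event in \eqref{eq:tight} says that $x(0)$ lies in a halfspace, and $x(0)$ has a density. The uniform strong law for halfspaces and \eqref{eq:collapse} thus give $\Prob(s_\X(v,0)\ge s_W(v))\le\Lambda$. Since $\X_\alpha=\X_0$ for $\alpha\le1/2$, we conclude that $D_{FT}(A;P)\le\Lambda$. Part (a) gives equality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $\delta_n^2:=(\log|G_n|+2\log n)/(2n)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, an empirical distribution function has uniform error greater than $\delta_n$ with probability at most $2e^{-2n\delta_n^2}$. A union bound and the Borel--Cantelli lemma show that, almost surely for large $n$,
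$$\sup_A|D^{G_n}(A;P_n)-D^{G_n}(A;P)|\le\delta_n.$$
Then $D^{G_n}(M_n;P_n)\ge D^{G_n}(M;P_n)\ge\frac12-\delta_n$. For $p=1$, a sample median also satisfies $D^{G_n}(M_n;P_n)\ge\frac12-\delta_n$, by Lemma \ref{lem:centre}. In both cases $D^{G_n}(M_n;P)\ge\frac12-2\delta_n$. By Definition \ref{def:reg}, $|s_{M_n}-s_M|\le3\delta_n/c$ on $G_n$ for large $n$.

Since $0\in S_{m_n}$ and $U_n$ is a $1/2$-net for $n\ge4$, the levels of $M$ and $M_n$ eventually lie in a ball of fixed radius $R$. So $|s_{M_n}-s_M|\le\delta_n':=3\delta_n/c+2Rn^{-1/2}$ on $\Sp\times S_{m_n}$. If $\alpha$ lies between consecutive grid points $\beta<\beta'$, monotonicity gives
$$|s_{M_n}(u,\alpha)-s_M(u,\alpha)|\le\delta_n'+s_M(u,\beta)-s_M(u,\beta').$$
Integrating and summing the telescoping terms, we obtain
$$\rho_1(M_n,M)\le\delta_n'+2R\,2^{-m_n}=O\big(\sqrt{\log n/n}\big).\qedhere$$
\end{proof}

\end{document}
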